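# Constant Size or Almost No Compression: Hardness of Game Abstraction With Bounds

Claude

*Autonomous unpublished manuscript*

Kroer and Sandholm attach an error bound to every abstraction of a perfect-recall game and ask for the smallest abstraction that meets a given bound. We show that this problem has essentially no worst-case approximation, even in two-player zero-sum games where each player sees one correlated private signal and moves once. It is NP-hard to distinguish games that collapse with zero error to a fixed game with five information sets from games in which removing a $\theta$ fraction of the $N$ information sets forces a bound of $\Omega(\theta)$, for every $\theta\ge N^{-1/2}$. This holds for abstractions that merge nodes, actions and information sets, without multi-mapping.

For abstraction of information alone, we prove a similar result that does not depend on any particular error bound. Here the hidden abstraction has $k$ information sets and error $O(1/k)$, and the number of actions depends on $k$. Loss is measured by the response gap, the most that a player gives up by best responding within the abstraction. We match this with an algorithm for one-move games: if some information abstraction has $k$ information sets and error at most $\epsilon$ at each of them, it finds at most $k$ buckets with response gap at most $12k\epsilon$. Unless P = NP, the factor $\Theta(k)$ is optimal, even with $N/2$ buckets allowed.

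**Additional Key Words and Phrases:** Game abstraction; hardness of approximation; expander graphs

## 1. INTRODUCTION

A large imperfect-information game is usually solved by shrinking it, solving the smaller game, and playing the resulting strategy in the original. Gilpin and Sandholm [2007] studied how to shrink poker-like games without loss. Lossy abstraction is more delicate, since refining an abstraction can make its equilibria worse [Waugh et al. 2009]. Sandholm and Singh [2012] gave quality bounds for stochastic games. Kroer and Sandholm [2014], henceforth KS, did so for perfect-recall extensive-form games. Their bound leads to two optimization problems, which they formulate as integer programs: minimize size subject to a bound, and minimize the bound subject to a size.

The known obstacles concern exact optimization. KS prove that minimizing the bound is NP-complete, that testing two game trees for isomorphism is graph isomorphism complete, and that working level by level can miss the optimum. These results leave room for good approximation algorithms, and there were reasons to expect some. For a single level with payoffs on a common scale, Kroer and Sandholm [2016] obtain a 2-approximation by metric clustering. Detecting symmetries of games has the complexity of graph isomorphism problems [Tewolde et al. 2025], and graph isomorphism takes only quasipolynomial time [Babai 2016]. One might therefore hope that a game with a tiny, accurate abstraction can at least be compressed somewhat.

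We show that, in the worst case, this is false unless P = NP. All our games have two players, who see correlated private signals and move once each. Let $N$ be the number of information sets.

1. **Lossless abstraction** (Theorem 4.1). It is NP-hard to tell whether a game has a zero-error abstraction with five information sets, or whether every abstraction with at most $N/2$ information sets has a KS bound above an absolute constant. As in the algorithms of KS, multi-mapping is excluded.
2. **Information abstraction** (Theorem 4.2). A similar gap holds when actions are left untouched and zero error is relaxed to an arbitrarily small constant. The negative case now concerns the response gap, which is defined from the game alone, so sharper error terms cannot remove the hardness. In general-sum games the negative case can be stated as the regret of an exact equilibrium of the bucketed game.
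3. **A barrier for local methods** (Theorem 5.1). Unconditionally, there are games with a two-bucket lossless abstraction in which changing one level's information sets at a time cannot even halve the game without passing through a constant response gap.
4. **The optimal factor** (Theorem 5.2 and Corollary 5.3). Suppose a $k$-bucket information abstraction has error at most $\epsilon$ at every information set. The best response gap that polynomial time can guarantee is $\Theta(k)\cdot\epsilon$, whether the output may have $k$ buckets or $N/2$.

The closest work outside game theory concerns quotients of graphs and Markov chains. Deciding whether a graph covers a fixed graph can be NP-complete [Kratochvíl et al. 1997]. Chalopin and Paulusma [2006] prove co-NP-completeness of several problems that ask whether a graph has no proper quotient of covering type. Kiefer and Tang [2021] prove that deciding whether a Markov chain has an approximate bisimulation quotient with five states is NP-complete. Their reduction is from Subset Sum and uses an exponentially small tolerance. These results concern exact size thresholds, whereas ours separate constant size from almost full size at constant error. Our algorithm adapts the $\epsilon$-bisimulations of Desharnais et al. [2008], with transportation costs in the manner of Ferns et al. [2004]. Kiefer and Tang observe that taking the transitive closure of $\epsilon$-bisimilarity can greatly inflate the error. In our setting, no efficient algorithm avoids such inflation.

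The reductions start from the PCP theorem and use an expander to enforce consistency, an idea that goes back to Papadimitriou and Yannakakis [1991]. We add two tools. The first is a set of *hubs*, which can be merged almost completely or hardly at all, but not in between. The second is a *wheel*, which makes two information sets cheap to interchange and expensive to merge.

## 2. FRAMEWORK

A *signal game* $M$ has a finite set $\Omega$ of *deals* with a positive probability distribution $\mu$. A deal $\omega$ gives Player 1 a type $x(\omega)\in X$ and Player 2 a type $y(\omega)\in Y$. Every type occurs in some deal. Player $i$ sees only her own type, chooses an action $a_i\in A_i$, and receives $u_i(\omega,a_1,a_2)\in[0,1]$. The game is *zero-sum* if $u_1+u_2=1$.

This is a perfect-recall game with one level each for nature, Player 1 and Player 2. Its information sets are the types, so $N=|X|+|Y|$. Games are given as explicit trees with rational data. We write $\mu_z$ for $\mu$ conditioned on type $z$.

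### 2.1. Abstraction functions

For signal games, the abstractions of [KS, Section 2.1] without multi-mapping take the following form. The abstract game $M'$ is a signal game with nonnegative payoffs $u_i'$, whose action sets may depend on the type. There are three kinds of surjections:

- $h$ maps deals to abstract deals;
- $f$ maps each player's types to her abstract types;
- for each type $z$, $g_z$ maps the actions at $z$ to the actions at $f(z)$.

The abstract deal $h(\omega)$ must have types $f(x(\omega))$ and $f(y(\omega))$. In an *information abstraction*, every $g_z$ is the identity.

### 2.2. Bucketings

A *bucketing* is a pair $(P,Q)$ of partitions of $X$ and $Y$. The classes are called *buckets*, and $P(x)$ denotes the bucket of $x$. A strategy is *bucketed* if it is constant on buckets. The *bucketed game* is $M$ restricted to bucketed strategies. The fibers of $f$ give a bucketing for every abstraction.

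## 3. ERROR TERMS AND THE RESPONSE GAP

The reward errors of an abstraction are
$$r_i(\omega)=\max_{a_1,a_2}\left|u_i(\omega,a_1,a_2)-u_i'\big(h(\omega),g_{x(\omega)}(a_1),g_{y(\omega)}(a_2)\big)\right|,\qquad \epsilon^R=\max_i \mathbb E_\mu\, r_i .$$

Let $\epsilon^0$ be the largest nature distribution error of an information set. This error is the $\ell_1$ distance between the image of nature's normalized weights on the nodes of the set and the corresponding weights in $M'$. Taking marginals on deals, we get a distribution $\nu_{z'}$ for each abstract type $z'$ such that
$$\|h_*\mu_z-\nu_{f(z)}\|_1\le\epsilon^0\quad\text{for every type }z. \tag{1}$$
In particular, if $f(z)=f(\hat z)$, then $h_*\mu_z$ and $h_*\mu_{\hat z}$ are within total variation distance $\epsilon^0$.

Let $\overline W$ be the largest abstract payoff and $\mu'$ the abstract deal distribution. The bound of [KS, Theorem 4.2], maximized over the players, is
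$$B=2\epsilon^R+\overline W\epsilon^0+2\overline W\,\|h_*\mu-\mu'\|_1 .$$

A lower bound on $B$ might only reflect slack in this formula. The next quantity involves no error terms.

*Definition 3.1.* The *response gap* $\gamma$ of a bucketing is the maximum, over players $i$ and bucketed strategies $\sigma_{-i}$, of
$$\max_{\sigma_i}u_i(\sigma_i,\sigma_{-i})-\max_{\sigma_i\text{ bucketed}}u_i(\sigma_i,\sigma_{-i}).$$

Equivalently, $\gamma$ is the least number such that, in every bucketed profile, each player's regret in $M$ exceeds her regret in the bucketed game by at most $\gamma$. It is thus the best additive constant for transferring regret guarantees when the bucketed game is solved approximately, the setting of Kroer and Sandholm [2018].

**PROPOSITION 3.2.** *Every information abstraction of a signal game satisfies $\gamma\le B$.*

PROOF. Fix a bucketed strategy of Player 2. Let $U(x,a)$ be the expected payoff of action $a$ at type $x$. Let $U'(x',a)$ be its expected abstract payoff under $\nu_{x'}$. By (1),
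$$|U(x,a)-U'(f(x),a)|\le \mathbb E[r_1\mid x]+\overline W\epsilon^0/2 .$$
Playing a maximizer of $U'(f(x),\cdot)$ is a bucketed strategy, and it loses at most $2\epsilon^R+\overline W\epsilon^0$. The argument for Player 2 is the same. □

## 4. COMPRESSIBLE GAMES ARE HARD TO TELL FROM INCOMPRESSIBLE ONES

Throughout, $c>0$ is a sufficiently small absolute constant. Our first result concerns the KS bound itself.

**THEOREM 4.1.** *There is a fixed game $M^*$, with five information sets and 50 nodes, for which the following cases are NP-hard to distinguish. The input is a zero-sum signal game $M$ with two actions per player.*

- *Yes: $M^*$ is an abstraction of $M$ with $B=0$.*
- *No: for every $\theta\in[N^{-1/2},1]$, every abstraction of $M$ (as in Section 2.1) with at most $(1-\theta)N$ information sets has $B>c\theta$.*

The games in the proof have $O(N)$ nodes. Hence the minimum size of an abstraction with $B=0$ is NP-hard to approximate within some factor linear in the size of the input tree. This remains true if the output may have bound $c/2$.

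Theorem 4.1 uses the freedom to rename actions, and its games are strategically trivial. The next result, which is our main one, leaves actions untouched and measures actual payoff loss.

**THEOREM 4.2.** *Fix a positive multiple $m$ of 4. The following cases are NP-hard to distinguish for zero-sum signal games with at most $2^{m+7}$ actions per player.*

- *Yes: $M$ has an information abstraction with $2m+4$ information sets, no nature error, and reward error at most $1/m$ at every leaf. The abstract game depends only on $m$.*
- *No: for every $\theta\in[N^{-1/2},1]$, every bucketing with at most $(1-\theta)N$ buckets has $\gamma>c\theta$.*

*The constant $c$ does not depend on $m$. The statement also holds with either or both of these changes.*

*(a) The games are general-sum, and in the No case every such bucketed game has an exact Nash equilibrium in which some player's regret in $M$ exceeds $c\theta$.*

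*(b) We take $m=2(q-1)$ for an odd prime $q$, each player has at most $2^{11}$ actions, and the Yes abstraction has $O(m^3)$ information sets.*

The proofs are in the appendix, and we outline them here. We reduce from a satisfiability problem whose constraints ask that exactly two of four literals be true. Almost all types are hubs. Each hub of Player 1 carries four literals, which are types of Player 2. Hubs also face one another, along the action of $\mathrm{SL}_2(\mathbb F_p)$ on the projective line. This action expands on *pairs* of hubs, so any noticeable amount of merging spreads until almost all hubs share one bucket. Those hubs must then see the same multiset of literal buckets.

This yields an almost satisfying assignment, provided that most literals are not merged with their negations. Yet the two literals of a variable must be interchangeable, since either may be the true one. In Theorem 4.1, renaming two actions interchanges them. In Theorem 4.2, they face the even and odd positions of a cycle along which payoffs vary slowly. Turning the cycle by one step interchanges them at cost $1/m$. Merging them collapses the cycle, at constant cost.

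*Tightness.* The loss $\Omega(\theta)$ in Theorem 4.2 is, up to a constant factor, the loss from lumping together the rarest types.

**PROPOSITION 4.3.** *For $N\ge8$ and $0<\theta\le1/4$, every signal game has a bucketing with at most $(1-\theta)N$ buckets and $\gamma\le2\theta+4/N$.*

PROOF. One player has at least $N/2$ types. Merge her $\lceil\theta N\rceil+1$ least likely types. Their total probability is at most $2\theta+4/N$. Every other type of either player can still best respond. □

## 5. ABSTRACTION ALGORITHMS

### 5.1. Changing one level at a time

KS show that level-by-level abstraction can miss the optimum [KS, Theorem 5.6]. We show that methods restricted to local steps can miss almost all of the available compression. Call a step from one bucketing to another *local* if it leaves one player's partition unchanged, or if it lowers the number of buckets by at most $N/4$. The first kind of step may rearrange the information sets of an entire level arbitrarily.

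**THEOREM 5.1.** *For every prime $p\ge7$ there is a zero-sum signal game with $N=2(p+1)$ and 16 actions per player that has both of the following properties.*

1. *It has an information abstraction with two information sets and $B=0$.*
2. *Every sequence of local steps from the unabstracted game to a bucketing with at most $N/2$ buckets contains a bucketing with $\gamma>c$.*

The proof is in the appendix. By Proposition 3.2, the same barrier holds for the bound $B$ along sequences of information abstractions.

### 5.2. An optimal approximation that treats both levels together

An information abstraction has *uniform error at most $\epsilon$* if $\epsilon^0\le\epsilon$ and $\mathbb E[r_i\mid z]\le\epsilon$ for each player $i$ and each of her types $z$. This asks more than $\epsilon^R\le\epsilon$, which averages over types. The Yes abstractions of Theorem 4.2 have uniform error at most $1/m$.

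Let $R$ be a symmetric relation on types, and let $z,\hat z$ be types of Player $i$. Give a pair of deals $(\omega,\hat\omega)$ cost 1 if the opponent's types in them are not related by $R$. Otherwise give it cost $\max_{a_1,a_2}|u_i(\omega,a_1,a_2)-u_i(\hat\omega,a_1,a_2)|$. Let $\mathrm{cost}_R(z,\hat z)$ be the least expected cost of a coupling of $\mu_z$ and $\mu_{\hat z}$. This is the value of a linear program.

> **ALGORITHM 1.** *Input:* a signal game and a rational $\epsilon\ge0$.
> 1. Let $R$ contain all pairs of types that belong to the same player.
> 2. While some pair in $R$ has $\mathrm{cost}_R>3\epsilon$, delete that pair.
> 3. Output the connected components of $R$ as buckets.

**THEOREM 5.2.** *Algorithm 1 runs in polynomial time. If the signal game has an information abstraction with at most $k$ information sets and uniform error at most $\epsilon$, then the output has at most $k$ buckets and $\gamma\le12k\epsilon$.*

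PROOF. There are at most $N^2$ deletions, and each is found by solving at most $N^2$ linear programs.

We show by induction that no pair with $f(z)=f(\hat z)$ is deleted. By (1), we can couple $\mu_z$ and $\mu_{\hat z}$ so that $h(\omega)=h(\hat\omega)$ with probability at least $1-\epsilon$. On this event the opponent's types have the same image under $f$, so they are still related, and the cost is at most $r_i(\omega)+r_i(\hat\omega)$. Off this event the cost is at most 1. The expected cost is therefore at most $3\epsilon$.

So each fiber of $f$ is a clique of the final relation, and there are at most $k$ components. A shortest path meets each clique at most twice, so each component has diameter less than $2k$.

Fix a strategy of the opponent that is constant on components. An optimal coupling shows that the expected payoff of any action differs by at most $3\epsilon$ between related types. It thus differs by at most $6k\epsilon$ within a component. Playing one member's best action throughout the component loses at most $12k\epsilon$. □

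With $\epsilon=0$, the algorithm finds a bucketing with $\gamma=0$ that is no larger than any information abstraction without reward or nature error. The positive error in the Yes case of Theorem 4.2 is therefore what makes compression hard to find.

**COROLLARY 5.3.** *Fix $k\ge12$ and assume $\mathrm P\ne\mathrm{NP}$. Under the promise of Theorem 5.2, no polynomial-time algorithm always returns a bucketing with at most $\max(k,N/2)$ buckets and $\gamma\le(c/10)k\epsilon$, even for zero-sum games.*

## 6. DISCUSSION

Neither optimization problem of KS has a useful worst-case approximation, even if both size and error may be relaxed. For information abstraction of signal games under a uniform error promise, the optimal factor is $\Theta(k)$. Signal games are perfect-recall games of depth three, so the lower bounds also apply to algorithms for general extensive-form games. The upper bound is proved only for signal games.

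The scope of the lower bounds has limits. In zero-sum games, Theorem 4.2 concerns the response gap, and it does not say that the exact equilibria of every small bucketing are poor. Variant (a) does exhibit a poor exact equilibrium, but it uses indifferences in a general-sum game whose payoffs the bucketing leaves unchanged. All of our constructions have strongly correlated signals, so they do not rule out better algorithms for nearly independent cards.

Finally, the lower bound $\Omega(k)$ uses a number of actions that depends on $k$. With an absolute bound on the number of actions, variant (b) gives only $\Omega(k^{1/3})$. We do not know the right exponent in that case.

## APPENDIX

We use two published results.

**PCP theorem** [Arora et al. 1998]. For some $\delta\in(0,1/2)$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $2\delta$ fraction of the clauses.

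**Expansion of $\mathrm{SL}_2(\mathbb F_p)$** (a consequence of Selberg's theorem; see [Lubotzky 1994, Section 4.4]). Let $s_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $s_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with these generators have edge expansion bounded below by a positive constant independent of the prime $p$.

Applying the second result to the level sets of a real function $\varphi$ on the group and integrating gives an absolute constant $\kappa_0$ with
$$\mathbb E_{g,g'}|\varphi(g)-\varphi(g')|\le\kappa_0\sum_{i=1,2}\mathbb E_g|\varphi(g)-\varphi(s_ig)|. \tag{2}$$
Expectations over groups and lists are uniform. All constants in $O(\cdot)$ are absolute.

### A. Almost invariant partitions

Let $Z$ be a finite set with a positive probability measure. For a partition $P$ of $Z$, draw $z$ from the measure, and then draw $\hat z$ from the measure conditioned on $P(z)$. Let $w_P$ be the law of $(z,\hat z)$. Define
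$$D(P,Q)=\tfrac12\|w_P-w_Q\|_1,\qquad \mathrm{sep}(Q\mid P)=w_P\{Q(z)\ne Q(\hat z)\}.$$

Write $\Pr$ for the measure on $Z$. Given $z$, the two laws of $\hat z$ have total variation distance
$$\max\{1-\Pr[Q(z)\mid P(z)],\ 1-\Pr[P(z)\mid Q(z)]\}.$$
The two entries have expectations $\mathrm{sep}(Q\mid P)$ and $\mathrm{sep}(P\mid Q)$. Hence
$$\mathrm{sep}(Q\mid P)\le D(P,Q)\le\mathrm{sep}(Q\mid P)+\mathrm{sep}(P\mid Q). \tag{3}$$

Suppose a finite group $G$ acts on $Z$ and preserves the measure. Let $P^g$ be the partition that puts $z$ and $\hat z$ together when $P(gz)=P(g\hat z)$. Then $(P^g)^{g'}=P^{gg'}$ and $D(P^g,Q^g)=D(P,Q)$. Call a list $S$ of elements of $G$ *$\kappa$-mixing* if, for every such action and all partitions $P,Q$,
$$\mathbb E_{g\in G}D(P,P^g)\le\kappa\,\mathbb E_{s\in S}D(P,Q^s).$$

**LEMMA A.1.** *There is an absolute constant $\kappa\ge2$ for which the following lists are $\kappa$-mixing:*

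1. *all of $G$, for any finite group $G$;*
2. *$(1,s_1,s_2)$ in $\mathrm{SL}_2(\mathbb F_p)$;*
3. *$(1,s_1,s_2,t)$ in a group containing $\mathrm{SL}_2(\mathbb F_p)$ with index two, where $t\notin\mathrm{SL}_2(\mathbb F_p)$.*

PROOF. For the first list, average over $s$ the inequality
$$D(P,P^g)\le D(P,Q^{sg})+D(Q^{sg},P^g)=D(P,Q^{sg})+D(P,Q^s).$$

For the second, apply (2) to $\varphi(g)=w_{P^g}(z,\hat z)$ and sum over $(z,\hat z)$. By invariance of $D$,
$$\mathbb E_{g\in \mathrm{SL}_2(\mathbb F_p)}D(P,P^g)\le\kappa_0\big(D(P,P^{s_1})+D(P,P^{s_2})\big).$$
Now use $D(P,P^s)\le D(P,Q^s)+D(P,Q)$.

For the third, use in addition $D(P,P^{tg})\le D(P,P^g)+D(P,P^t)$ for $g\in\mathrm{SL}_2(\mathbb F_p)$. □

Let $H$ be the projective line over $\mathbb F_p$, with the uniform measure on its $n=p+1$ points. We call the points *hubs*. The group $\mathrm{SL}_2(\mathbb F_p)$ acts transitively on ordered pairs of distinct hubs.

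**LEMMA A.2.** *Let $P,Q$ be partitions of $H$ such that $\mathrm{sep}(Q^s\mid P)\le\eta$ and $\mathrm{sep}(P\mid Q^s)\le\eta$ for all $s\in\{1,s_1,s_2\}$. If the largest class of $P$ has $\lambda n$ points, then*
$$\Big(1-\frac{|P|}{n}\Big)(1-\lambda)\le2\kappa\eta\qquad\text{and}\qquad\big||P|-|Q|\big|\le2\eta n .$$

PROOF. The diagonal has mass $|P|/n$ under $w_P$ and mass $|Q|/n$ under $w_Q$. By (3), $D(P,Q)\le2\eta$, which proves the second claim.

Draw $(z,\hat z)\sim w_P$ and an independent uniform $g\in\mathrm{SL}_2(\mathbb F_p)$. Given $z\ne\hat z$, the pair $(gz,g\hat z)$ is a uniform pair of distinct hubs, so $P$ separates it with probability at least $1-\lambda$. By (3) and Lemma A.1,
$$(1-|P|/n)(1-\lambda)\le\mathbb E_g\,\mathrm{sep}(P^g\mid P)\le\mathbb E_gD(P,P^g)\le2\kappa\eta.\qquad\square$$

### B. The part common to both reductions

**Constraints.** A *2-in-4 constraint* is a tuple of four literals, exactly two of which must be true. Replace each 3-CNF clause $l_1\vee l_2\vee l_3$ by the constraints
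$$(l_1,l_2,v,v')\quad\text{and}\quad(\neg v,l_3,v_0,v'').$$
Here $v,v',v''$ are new variables for this clause, and $v_0$ is one new variable shared by all clauses. Negating all variables preserves every constraint, so we may take $v_0$ to be false. The new variables can then satisfy both constraints exactly when the clause holds. It is therefore NP-hard to distinguish satisfiable 2-in-4 instances from those in which no assignment satisfies more than a $1-\delta$ fraction.

Fix an instance $\Phi$ with $K$ constraints and variable set $V$, where every variable occurs. Write the literals as $L=V\times\{\pm1\}$. An assignment $\tau:V\to\{\pm1\}$ makes $(v,e)$ true when $e\tau(v)=1$.

**Links.** In our games, nature picks a *link* $j$ with probability $\alpha_j$, and then picks a pair of types $(x,y)\sim\mu_j$. The deal is $(j,x,y)$.

Given a bucketing $(P,Q)$, let $\mathrm{bel}_j(x)$ be the law of $Q(y)$ given $x$ under $\mu_j$. Draw $x$ from the first marginal of $\mu_j$, and draw $\hat x$ from that marginal conditioned on $P(x)$. Player 1's *confusion* on link $j$ is the probability that $\mathrm{bel}_j(x)\ne\mathrm{bel}_j(\hat x)$. Player 2's confusion is defined symmetrically.

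Suppose both players have a copy of a space $Z$ as in Appendix A, and a link deals $(z,sz)$ for a random $z\in Z$. Then the two confusions are $\mathrm{sep}(Q^s\mid P)$ and $\mathrm{sep}(P\mid Q^s)$, with the partitions restricted to $Z$.

**Hubs.** Each player has a copy of $H$ among her types, and Player 2 also has the literals. Each reduction specifies its remaining types without reference to $p$. Let $n_0$ be the total number of types that are not hubs. By Bertrand's postulate we can find a polynomially bounded prime $p$ with $n=p+1\ge\max(6K,2n_0^2)$. Then $N=2n+n_0$ and $n_0\le\sqrt N/2$.

The *block* of a constraint $(l_1,\dots,l_4)$ consists of six tuples:
$$(l_1,\dots,l_4),\qquad(\neg l_1,\dots,\neg l_4),\qquad(l_i,\neg l_i,l_i,\neg l_i)\quad(i=1,\dots,4).$$
Take $\lfloor n/(6K)\rfloor$ copies of each block, which gives at least $n/12$ copies in total. Assign their tuples to distinct hubs. Give each remaining hub the tuple $(l,\neg l,l,\neg l)$ for a fixed literal $l$. Under a satisfying assignment, every hub's tuple has exactly two true entries.

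Both reductions contain the following four links.

- Three *hub links*, one for each $s\in\{1,s_1,s_2\}$, deal $(z,sz)$ for a uniform hub $z$.
- The *constraint link* gives Player 1 a uniform hub and gives Player 2 a uniform entry of that hub's tuple.

On the constraint link, the two literals of a variable $v$ have the same probability, which we denote by $\pi(v)/2$. This defines a positive probability measure $\pi$ on $V$. A variable is *merged* if its two literals share a bucket.

**LEMMA B.1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $\theta\in[N^{-1/2},1]$, and suppose a bucketing satisfies these conditions:*

- *it has at most $(1-\theta)N$ buckets;*
- *both confusions on each hub link, and Player 1's confusion on the constraint link, are at most $c_1\theta$;*
- *the merged variables have $\pi$-measure at most $1/2$.*

*Then for some bucket $T$ of Player 2, the assignment that sets $\tau(v)=1$ exactly when $(v,1)\in T$ satisfies more than a $1-\delta$ fraction of $\Phi$.*

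PROOF. Put $C=96\kappa/\delta+1$, $c_1=1/(3C)$ and $\eta=c_1\theta$. Note that $\eta\le\delta/48$. Let $\lambda$ be the largest fraction of Player 1's hubs that lie in one bucket.

Suppose $\lambda\le1-\delta/48$. By Lemma A.2, Player 1's hubs occupy at least $n(1-96\kappa\eta/\delta)$ buckets, and Player 2's hubs occupy at most $2\eta n$ fewer. The number of buckets is then at least
$$2n(1-C\eta)\ge N-n_0-\theta N/3\ge N-\theta N/2-\theta N/3>(1-\theta)N.$$
This is a contradiction, so $\lambda>1-\delta/48$.

On the constraint link, a hub's belief is equivalent to the multiset of buckets of its four literals. Take the most common multiset among the hubs of the largest bucket, and let $\rho$ be its frequency among them. Call a hub *typical* if it has this multiset. The confusion is at least $\lambda(1-\rho)$. So the fraction of typical hubs is at least
$$\lambda\rho\ge\lambda-\eta>1-\delta/24 .$$

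Fewer than $\delta n/24$ block copies contain an atypical hub, and there are at least $n/12$ copies. Hence more than a $1-\delta/2$ fraction of the constraints have an entirely typical copy of their block. In particular some tuple $(l,\neg l,l,\neg l)$ is typical, so the typical multiset has the form $\{T,T,T',T'\}$.

If $T=T'$, then every unmerged variable has a literal that occurs only at atypical hubs. These literals have total probability at least $1/4$ on the constraint link. This exceeds $\delta/24$, so $T\ne T'$.

In an entirely typical block, each variable therefore has one literal in $T$ and one in $T'$. Under the stated assignment, its true literal is the one in $T$. Exactly two entries of the constraint lie in $T$, so the constraint is satisfied. □

### C. Proof of Theorem 4.1

Let $X=H\sqcup V$ and $Y=H\sqcup L$, and let both action sets be $\{\pm1\}$. There are five links, each of weight $1/5$. Links 1–3 are the hub links and link 4 is the constraint link. On link $j\le4$, Player 1 receives $j/5$ regardless of the actions. Link 5 deals $x=v$ and $y=(v,e)$, where $v\sim\pi$ and $e$ is uniform. There, Player 1 receives 1 if her action is $e$, and 0 otherwise. Set $u_2=1-u_1$. The game has $O(N)$ nodes.

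**Yes case.** In $M^*$, Player 1 has types $H^*$ and $V^*$, and Player 2 has types $H^*$, $+1$ and $-1$. There are three deals $(j,H^*,H^*)$ with $j\le3$, each of probability $1/5$. There are four deals $(4,H^*,e)$ and $(5,V^*,e)$, each of probability $1/10$. Payoffs follow the rules above. The tree has $1+7+14+28=50$ nodes.

Let $\tau$ satisfy $\Phi$. Map hubs to $H^*$, variables to $V^*$, and $(v,e)$ to $e\tau(v)$. Put $h(j,x,y)=(j,f(x),f(y))$. At type $v$ use $g_v(a)=a\tau(v)$, and elsewhere use the identity. All payoffs are preserved.

Every hub's tuple has two true entries, and every literal is equally likely to be dealt on link 4 or link 5. So $h$ maps each $\mu_z$ to the conditional law of $f(z)$ in $M^*$, and it maps $\mu$ to $\mu'$. Since the action maps are bijections, all nature errors vanish and $B=0$.

**No case.** Suppose an abstraction has at most $(1-\theta)N$ information sets and $B\le c\theta$, where $c\le c_1/200$. We verify the hypotheses of Lemma B.1.

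Every deal has a leaf that pays Player 1 at least $1/5$. So $\overline W\ge1/5-\epsilon^R>1/6$, and therefore $\epsilon^0\le6B<1/16$.

Call a deal *bad* if $r_1(\omega)\ge1/10$, and *good* otherwise. Bad deals have total probability at most $10\epsilon^R\le5B$.

Two good deals with the same image lie on the same link. Indeed, an abstract leaf below that image has a preimage below each of the two deals, because the action maps are onto. The payoffs at these preimages differ by less than $1/5$, whereas payoffs on different links differ by at least $1/5$.

*Confusions.* The conditional probabilities of deals are multiples of $1/16$ at Player 1's hubs and multiples of $1/3$ at Player 2's hubs. Since $\epsilon^0<1/16$, (1) shows that two hubs in one bucket have exactly the same law of $h(\omega)$. If neither hub has a bad deal, then $h(\omega)$ determines both the link and the opponent's bucket, in the same way for both hubs. Their beliefs then agree on every link.

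Each deal at a hub has probability at least $1/(20n)$. So at most a $100B$ fraction of either player's hubs have a bad deal. All the confusions in Lemma B.1 are thus at most $200B\le c_1\theta$.

*Merged variables.* Let $v$ be merged, and let $\omega_\pm$ be the link-5 deal of $(v,\pm1)$. We claim that the bad deals at these two literals have total probability at least $\pi(v)/20$. This is clear if $\omega_+$ is bad, since it has probability $\pi(v)/10$.

Suppose $\omega_+$ is good. Then no good deal of $(v,-1)$ maps to $h(\omega_+)$. Deals on link 4 are excluded because they lie on a different link. The deal $\omega_-$ is excluded because action $+1$ at type $v$ has a single image $g_v(+1)$, yet it pays 1 at $\omega_+$ and 0 at $\omega_-$, whatever Player 2 does.

The abstract deal $h(\omega_+)$ has conditional probability at least $1/2$ at $(v,1)$. By (1), it has conditional probability at least $1/4$ at $(v,-1)$. That type has probability $\pi(v)/5$, which proves the claim.

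Summing over merged variables shows that they have measure at most $100B\le1/2$. Lemma B.1 now gives an assignment satisfying more than a $1-\delta$ fraction of $\Phi$, which is impossible in the No case. □

### D. Prediction games

We next define payoffs under which confusion is costly. Take links $1,\dots,J$, and possibly also a *label link* $0$ with a label $\ell(x)\in[-1,1]$ for each type $x$ that it deals to Player 1.

An action of Player $i$ consists of a bit $b^i\in\{\pm1\}$ and guesses $a^i_1,\dots,a^i_J\in\{\pm1\}$. If there is a label link, Player 1 also makes a guess $a^1_0\in\{\pm1\}$. On link $j\ge1$, Player $i$ scores $a^i_jb^{-i}$. On link 0, Player 1 scores $a^1_0\ell(x)$ and Player 2 scores 0. The *zero-sum* and *general-sum prediction games* have payoffs
$$u_i=\tfrac12+\tfrac14(\mathrm{score}_i-\mathrm{score}_{-i})\qquad\text{and}\qquad u_i=\tfrac12+\tfrac14\,\mathrm{score}_i,$$
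respectively.

**LEMMA D.1.** *In either prediction game, a bucketing with response gap $\gamma$ has the following properties. Parts (i) and (ii) also hold with the players exchanged.*

*(i) Let $\beta:Y\to[-1,1]$ be constant on buckets. Put $F_j=\mathbb E_{\mu_j}[\beta(y)\mid x]$ and $\bar F_j=\mathbb E_{\mu_j}[\beta(y)\mid P(x)]$. Then*
$$\sum_{j\ge1}\alpha_j\,\mathbb E_{\mu_j}(F_j-\bar F_j)^2\le16\gamma .$$

*(ii) Consider the links $j\ge1$ on which all probabilities $\mu_j(y\mid x)$ are multiples of $1/4$. The sum over these links of $\alpha_j$ times Player 1's confusion is at most $256\gamma$.*

*(iii) If there is a label link, some $a:X\to\{\pm1\}$ that is constant on buckets satisfies $\alpha_0\,\mathbb E_{\mu_0}\big[|\ell(x)|-a(x)\ell(x)\big]\le4\gamma$.*

PROOF. Fix a bucketed strategy of Player 2. Player 1's payoff is a constant plus a sum of terms, each involving one coordinate of her action. So both her unrestricted and her bucketed best responses can be chosen coordinate by coordinate. The difference between their values is a sum of nonnegative contributions, one per coordinate, and it is at most $\gamma$. The contribution of $a^1_0$ gives (iii).

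For (i), take $\zeta\in[-1,1]$, and let Player 2's bit have mean $(\beta(y)-\zeta)/2$. The contribution of $a^1_j$ is
$$\frac{\alpha_j}{8}\,\mathbb E_{\mu_j}\big[|F_j-\zeta|-|\bar F_j-\zeta|\big].$$
For $\zeta$ uniform on $[-1,1]$ and $|u|\le1$, we have $\mathbb E_\zeta|u-\zeta|=(1+u^2)/2$. The average contribution is therefore
$$\frac{\alpha_j}{16}\,\mathbb E_{\mu_j}\big[F_j^2-\bar F_j^2\big]=\frac{\alpha_j}{16}\,\mathbb E_{\mu_j}(F_j-\bar F_j)^2 .$$
Summing over $j$ proves (i).

For (ii), let $\beta$ give the buckets independent uniform signs. With $x,\hat x$ drawn as in the definition of confusion,
$$\mathbb E_\beta\,\mathbb E_{\mu_j}(F_j-\bar F_j)^2=\tfrac12\,\mathbb E_\beta\,\mathbb E\big(F_j(x)-F_j(\hat x)\big)^2=\tfrac12\,\mathbb E\,\|\mathrm{bel}_j(x)-\mathrm{bel}_j(\hat x)\|_2^2 .$$
Distinct probability vectors whose entries are multiples of $1/4$ have squared distance at least $1/8$. So the right side is at least $1/16$ of the confusion. Now apply (i). □

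**LEMMA D.2.** *In the general-sum prediction game, every bucketed game has an exact Nash equilibrium in which some player's regret in $M$ equals $\gamma$.*

PROOF. A player's payoff depends only on her own guesses and her opponent's bit. Take a player and an opposing strategy that attain $\gamma$. Keep the bit distributions of that strategy, and give the player a constant bit. Let both players make the best bucketed guesses against these bits. This profile is an equilibrium of the bucketed game, and the player's regret in $M$ is $\gamma$. □

### E. Proof of Theorem 4.2

**Wheels.** Let $m$ be a multiple of 4. A *wheel of order $m$* consists of:

- a finite group $G$ with exactly one element $\iota$ of order two;
- a homomorphism $\chi:G\to\{\pm1\}$;
- an element $t$ of order $m$ with $\chi(t)=-1$;
- a $\kappa$-mixing list $S$.

For the main statement, take $G=\mathbb Z_m$, let $\chi$ be parity, let $t$ be a generator, and let $S=G$.

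For variant (b), choose $\xi\in\mathbb F_{q^2}$ of order $m=2(q-1)$, and put $t=\mathrm{diag}(\xi,\xi^{-1})$. Since $\xi\notin\mathbb F_q$ and $\xi^2\in\mathbb F_q$, the matrix $t$ lies outside $\mathrm{SL}_2(\mathbb F_q)$, normalizes it, and has its square in it. So
$$G=\mathrm{SL}_2(\mathbb F_q)\cup t\,\mathrm{SL}_2(\mathbb F_q)$$
is a group of order $2q(q^2-1)=O(m^3)$. Let $\chi$ be $-1$ on the second coset, and let $S=(1,s_1,s_2,t)$. The only element of order two in $\mathrm{SL}_2(\mathbb F_{q^2})$ is $-I$.

By Lemma A.1, both constructions are wheels. In any wheel, $\iota=t^{m/2}$. Choose a representative $g_0$ of each left coset of $\langle t\rangle$, and define
$$\ell(g_0t^k)=1-\frac4m\,\mathrm{dist}(k,m\mathbb Z).$$
Then
$$|\ell(gt)-\ell(g)|=4/m,\qquad\ell(g\iota)=-\ell(g),\qquad\mathbb E_g|\ell(g)|=1/2. \tag{4}$$
The last identity follows from $|\ell(g)|+|\ell(gt^{m/4})|=1$.

**The game.** Let $Z=V\times G$, with the product of $\pi$ and the uniform measure. The group acts by $g'(v,g)=(v,g'g)$. Put $X=H\sqcup Z$ and $Y=H\sqcup Z\sqcup L$. We use the prediction game on the following links, where $z=(v,g)$ is drawn from $Z$.

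| Link | Types dealt | Weight |
|---|---|---|
| three hub links | as in Appendix B | $1/7$ each |
| constraint link | as in Appendix B | $1/7$ |
| a wheel link for each $s\in S$ | $(z,sz)$ | $1/(7\lvert S\rvert)$ each |
| parity link | $(z,(v,\chi(g)))$ | $1/7$ |
| label link, with label $\ell(g)$ | $(z,z)$ | $1/7$ |

Each player has at most $2^{|S|+7}$ actions. For fixed $m$, the construction takes polynomial time. The rest of the proof applies to both versions of the payoffs.

**Yes case.** Let $\tau$ satisfy $\Phi$. Let $t_v$ be the identity if $\tau(v)=1$, and let $t_v=t$ otherwise. Thus $\chi(t_v)=\tau(v)$. Map each player's hubs to a single type, and set
$$f(v,g)=gt_v,\qquad f(v,e)=e\tau(v),\qquad h(j,x,y)=(j,f(x),f(y)).$$
This gives $2|G|+4$ abstract types. Let $\mu'=h_*\mu$. Define abstract payoffs by the same rules, with label $\ell(g^*)$ at abstract type $g^*\in G$. By (4), each payoff changes by at most $1/m$.

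We check that the law of $h(\omega)$ at a type depends only on the type's image. The conditional probabilities of the links depend only on the player and on whether the type is a hub, a point of $Z$, or a literal. Given the link, the opponent's image is distributed as follows.

- A hub faces the abstract hub on a hub link. On the constraint link it faces $+1$ and $-1$ with equal probability.
- A point of $Z$ with image $g^*$ faces $sg^*$ on wheel link $s$ if it belongs to Player 1, and $s^{-1}g^*$ if it belongs to Player 2. It faces $g^*$ on the label link. A point of Player 1 faces $\chi(g^*)$ on the parity link.
- A literal with image $e^*$ faces the abstract hub on the constraint link. On the parity link it faces a uniform element of $\chi^{-1}(e^*)$.

So all nature errors vanish, and the abstract game does not depend on $\Phi$.

**No case.** The main step is to show that merging opposite literals has a cost that does not shrink with $m$.

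**LEMMA E.1.** *In every bucketing, the merged variables have $\pi$-measure $O(\gamma)$.*

PROOF. In Steps 1 and 2, $P$ and $Q$ denote the restrictions of the two partitions to $Z$.

*Step 1: an invariant pseudometric.* Lemma D.1(ii) on the wheel links, together with (3), gives $\mathbb E_{s\in S}D(P,Q^s)=O(\gamma)$. Since $S$ is $\kappa$-mixing,
$$\eta:=\mathbb E_g\,\mathrm{sep}(P^g\mid P)=O(\gamma).$$
Define
$$d(z,\hat z)=\Pr_{g\in G}\big[P(gz)\ne P(g\hat z)\big].$$
This is a $G$-invariant pseudometric on $Z$, and its mean under $w_P$ is $\eta$.

In each class of $P$, choose a center that minimizes the mean distance to the class. The mean distance from a point of $Z$ to its center is then at most $\eta$. Call a point *good* if it is within $1/10$ of its center. Two good points in one class are within $1/5$ of each other.

Call a variable $v$ *good* if at least $9/10$ of the points $(v,g)$ are good. Applying Markov's inequality twice shows that the variables that are not good have measure at most $100\eta$.

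*Step 2: an exactly invariant equivalence relation.* Let $z,\hat z$ be any points of good variables, and suppose $d(z,\hat z)<4/5$. For more than $1/5$ of all $g$, the points $gz$ and $g\hat z$ share a class. Each of them fails to be good for at most $1/10$ of all $g$. So for some $g$ they are both good and share a class. This gives
$$d(z,\hat z)=d(gz,g\hat z)\le1/5 .$$
For points of good variables, write $z\approx\hat z$ when $d(z,\hat z)\le1/5$. The triangle inequality and the implication just proved show that $\approx$ is transitive. It is thus a $G$-invariant equivalence relation.

*Step 3: few wheels collapse.* Call a good variable $v$ *flat* if $(v,g)\approx(v,g')$ for some $g,g'$ with $\chi(g)\ne\chi(g')$. In that case the stabilizer of the $\approx$-class of $(v,1_G)$ contains $g^{-1}g'$. This element has $\chi=-1$, so it has even order, and one of its powers is $\iota$. Hence $(v,1_G)\approx(v,\iota)$.

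By the definition of $d$, for at least $4/5$ of all $g$ the points $(v,g)$ and $(v,g\iota)$ share a bucket of Player 1. Their labels are opposite by (4), so they cancel under any guess $a$ that is constant on buckets. Thus $\mathbb E_g[a(v,g)\ell(g)]\le1/5$, while $\mathbb E_g|\ell(g)|=1/2$. The integrand in Lemma D.1(iii) is nonnegative, so
$$\tfrac17\cdot\tfrac3{10}\cdot\pi(\text{flat variables})\le4\gamma .$$

*Step 4: one strategy distinguishes the literals of all remaining variables.* Let $Z_1$ consist of all points of the good variables that are not flat. The group $G$ permutes the $\approx$-classes of $Z_1$. The stabilizer of each class lies in $\ker\chi$, since otherwise some variable in $Z_1$ would be flat.

Choose one class in each orbit, and give its image under $g$ the value $\chi(g)$. By the property of the stabilizers, this defines a function $\psi:Z_1\to\{\pm1\}$. It is constant on $\approx$-classes and satisfies $\psi(v,g)=\chi(g)\psi(v,1_G)$.

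Define $\beta:X\to[-1,1]$ as follows. If a bucket of Player 1 contains a good point of $Z_1$, let $\beta$ equal $\psi$ of that point on the whole bucket. All such points in one bucket are equivalent, so the choice does not matter. On all other buckets, let $\beta=0$.

Let $v$ be good and not flat. Then $\beta=\psi$ on at least $9/10$ of the points of $v$, and hence on at least $4/5$ of each half $\{(v,g):\chi(g)=e\}$. Let $F(v,e)$ be the mean of $\beta(x)$ given $y=(v,e)$ on the parity link. We obtain
$$e\,\psi(v,1_G)\,F(v,e)\ge\tfrac45-\tfrac15=\tfrac35\qquad\text{for }e=\pm1 .$$
So the values of $F$ at the two literals of $v$ differ by at least $6/5$.

If $v$ is merged, the bucket average $\bar F$ is the same at both literals. The mean of $(F-\bar F)^2$ over the two is then at least $9/25$. Lemma D.1(i) for Player 2 gives
$$\tfrac17\cdot\tfrac9{25}\cdot\pi(\text{merged good variables that are not flat})\le16\gamma .$$
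Adding the bounds from Steps 1, 3 and 4 proves the lemma. □

Now suppose a bucketing has at most $(1-\theta)N$ buckets and $\gamma\le c\theta$. By Lemma D.1(ii), the confusions in Lemma B.1 are at most $7\cdot256\,\gamma$. For a small enough absolute $c$, this is at most $c_1\theta$, and Lemma E.1 bounds the measure of the merged variables by $1/2$. By Lemma B.1, one of the buckets defines an assignment satisfying more than a $1-\delta$ fraction of $\Phi$. This is impossible in the No case.

The cyclic wheel gives the main statement, and the matrix wheel gives variant (b). Variant (a) follows by using the general-sum payoffs and Lemma D.2. □

### F. Proof of Theorem 5.1

Take the zero-sum prediction game with $X=Y=H$ and only the three hub links, each of weight $1/3$. Each player has $2^4$ actions. Mapping each player's types to a single type, and each deal to its link, gives an information abstraction with $B=0$.

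Suppose every bucketing in the sequence has $\gamma\le c$. By Lemma D.1(ii), Lemma A.2 applies to each of them with $\eta=768c$. Take $c$ small enough that $\eta\le1/16$. In each bucketing, the two players' bucket counts then differ by at most $n/8$.

Let $(P,Q)$ be the first bucketing with at most $n=N/2$ buckets. Then $|P|\le9n/16$. Its predecessor has more than $n$ buckets, so there each player has more than $7n/16$. There are two cases for the step between them.

- If it leaves one partition unchanged, then $|P|\ge7n/16-n/8=5n/16$.
- If it removes at most $N/4$ buckets, then $|P|+|Q|>n/2$, so $|P|\ge3n/16$.

The largest class of $P$ has at most $n-|P|+1$ points. Since $n\ge8$, in both cases $1-\lambda\ge3/16-1/8=1/16$. Lemma A.2 now gives
$$\tfrac7{16}\cdot\tfrac1{16}\le2\kappa\cdot768c,$$
which is false for small $c$. □

### G. Proof of Corollary 5.3

Let $m$ be the largest multiple of 4 with $2m+4\le k$. Then $k\le2m+11\le5m$. Given $\Phi$, build the zero-sum game of Appendix E with the cyclic wheel, choosing $p$ large enough that $N\ge2k$. Run the supposed algorithm with $\epsilon=1/m$, stopping it at its polynomial time bound.

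If $\Phi$ is satisfiable, the promise holds. The output then has at most $N/2$ buckets and $\gamma\le(c/10)(k/m)\le c/2$. Apply the final argument of Appendix E with $\theta=1/2$. It shows that some output bucket defines an assignment satisfying more than a $1-\delta$ fraction of $\Phi$.

We can try every bucket in polynomial time. In the No case no such assignment exists. This would decide the NP-hard gap problem of Appendix B. □
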